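# A short convergence proof for the extended gradient method on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Liu and Zhao state that the extended gradient method, which steps along the sum of the last two gradients, converges linearly on $L$-smooth, $\mu$-strongly convex functions for step sizes $0<\alpha<(\sqrt{1+2\mu/L}-1)/(2L)$. This note proves their theorem by squaring the update rule once. The proof covers their whole range and gives an explicit constant and a strictly smaller convergence factor. A second square gives linear convergence, with a different factor, for all $0<\alpha<1/L$, and this range is sharp. For a positive definite weight matrix and sufficiently small steps, the same argument shows that the decentralized method converges linearly to the minimizer of a penalized problem.

**Keywords:** Extended gradient method, Strongly convex optimization, Lyapunov function, Linear convergence

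## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^p} f(x), \tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$. Given $\alpha>0$, the extended gradient method of Zhang, Liu and Zhao [1] is

$$x^{k+1}=x^k-\alpha\big(\nabla f(x^k)+\nabla f(x^{k-1})\big),\qquad k\ge0. \tag{2}$$

We allow arbitrary $x^{-1}$ and $x^0$. Starting with a zero stored gradient is the case $x^{-1}=x^*$.

The main result of [1], its Theorem 2, asserts linear convergence when

$$0<\alpha<\frac{\sqrt{1+2\mu/L}-1}{2L},\qquad\text{that is,}\qquad 2\alpha L+2\alpha^2L^2<\frac{\mu}{L}. \tag{3}$$

The factor there is $\rho(A)+\varepsilon$, where $\rho(A)$ is the spectral radius of a $3\times3$ matrix recalled in Section 2. The argument in [1] combines three estimates into a recursion linking four consecutive errors. It then uses a lemma on nonnegative matrices, a case analysis and Gelfand's formula. One entry of $A$ is negative throughout (3), so that lemma does not apply as stated, and the recursion cannot simply be iterated. We know of no other proof written for (2).

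The closest techniques come from other methods with inexact gradients. Expanding the squared gradient error inside the descent inequality is a standard step. It appears in the analysis of PAGE [2] and, for delayed gradient descent, in Choi, Choi and Seok [3, (4.2)], who finish with an inductive lemma on sequences. Zhu, Heath and Mitra [4] treat aggregated gradient methods using Young's inequality and a Lyapunov function made of the objective gap and past squared steps. Obtaining a linear rate from $\|\nabla f\|^2\ge2\mu(f-\min f)$ is due to Polyak [5].

These ingredients are not new. Our observation is that, when (2) is viewed as a gradient step of size $2\alpha$, its error is controlled by the previous step alone. Squaring the update then gives a one-step contraction at once, with no sequence lemma, no Young's inequality on the cross term and no matrix powers. The matrix $A$ is needed only to compare our factor with that of [1].

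**Definition 1.** A differentiable function $f$ is *$L$-smooth* if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$. Integrating along the segment from $y$ to $x$ gives

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2. \tag{4}$$

**Definition 2.** A differentiable function $f$ is *$\mu$-strongly convex*, with $\mu>0$, if for all $x,y$

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\mu2\|x-y\|^2. \tag{5}$$

Comparing (4) and (5) gives $\mu\le L$. Minimizing both sides of (5) over $x$ gives

$$\|\nabla f(y)\|^2\ge2\mu\big(f(y)-f(x^*)\big). \tag{6}$$

## 2 Analysis of the extended gradient method

Throughout this section, $f$ is $L$-smooth and $\mu$-strongly convex, and $\{x^k\}$ satisfies (2). Put $h=\alpha L$, $m=\alpha\mu$ and

$$g^k=\nabla f(x^k),\qquad d^k=x^k-x^{k-1},\qquad \Delta_k=f(x^k)-f(x^*),\qquad r_k=\|x^k-x^*\|.$$

Theorem 1 contains the whole convergence argument. Its hypothesis follows from (3) because $\mu\le L$.

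**Theorem 1.** *Suppose that $\alpha>0$ and $2h+2h^2\le1$. Let*

$$q=\max\{1-2m,\tfrac12\},\qquad V_k=4\alpha\Delta_k+(1-2h)\|d^k\|^2 .$$

*Then, for all $k\ge0$, we have $V_{k+1}\le qV_k$ and*

$$r_k^2\le\frac{q^k}{m}\,(r_0^2+r_{-1}^2). \tag{7}$$

*Proof.* Write (2) as $d^{k+1}+2\alpha g^k=\alpha(g^k-g^{k-1})$. Squaring and using the Lipschitz bound gives

$$\|d^{k+1}\|^2+4\alpha\langle g^k,d^{k+1}\rangle+4\alpha^2\|g^k\|^2\le h^2\|d^k\|^2. \tag{8}$$

By (4) and (6),

$$\langle g^k,d^{k+1}\rangle\ge\Delta_{k+1}-\Delta_k-\tfrac L2\|d^{k+1}\|^2,\qquad \|g^k\|^2\ge2\mu\Delta_k. \tag{9}$$

Substitute (9) into (8). Since $h^2\le\frac12(1-2h)$,

$$V_{k+1}\le(1-2m)\,4\alpha\Delta_k+h^2\|d^k\|^2\le qV_k .$$

Finally, (4) and (5) with $y=x^*$ give $\frac\mu2r_k^2\le\Delta_k\le\frac L2r_k^2$. Together with $\|d^0\|^2\le2(r_0^2+r_{-1}^2)$, this yields $2m\,r_k^2\le V_k\le q^kV_0\le2q^k(r_0^2+r_{-1}^2)$. ∎

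To recover the exact form of the theorem in [1], let $z^k=(r_k^2,r_{k-1}^2,r_{k-2}^2)^\top$, where $x^{-2}$ is arbitrary, and let

$$A=\begin{pmatrix}1-b&e-b&e\\1&0&0\\0&1&0\end{pmatrix},\qquad b=m-2h^2,\qquad e=2h^3 .$$

This is the matrix of the recursion in [1, Theorem 1(i)]. Condition (3) says exactly that $0<e<b$.

**Theorem 2.** *Under (3), we have $q<\rho(A)<1$ and*

$$\|z^{k+1}\|\le\frac{5}{\alpha\mu}\,q^k\,\|z^0\|\qquad(k\ge0).$$

*In particular, the bound $\|z^{k+1}\|\le c\,(\rho(A)+\varepsilon)^k\|z^0\|$ of [1, Theorem 2] holds for every $\varepsilon\ge0$, with $c=5/(\alpha\mu)$.*

*Proof.* Inequality (7) is trivially true for $k=-1$ as well. Since $q\ge\frac12$, each of the three entries of $z^{k+1}$ is at most $2\sqrt2\,q^k\|z^0\|/m$. The estimate follows because $2\sqrt6<5$.

The characteristic polynomial of $A$ is $\chi(t)=t^2(t-1)+(t+1)(bt-e)$. From $m\le h$ and the definition of $q$ we get $b\le m(1-2m)\le\frac12q(1-q)\le\frac18$. Hence

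$$\chi(q)<q^2(q-1)+2bq\le0<2(b-e)=\chi(1),$$

so $\chi$ has a root $s\in(q,1)$. The other two roots have product $e/s\in(0,1)$ and sum $1-b-s\in(-1,1)$. They are therefore either complex conjugates of modulus less than $1$, or real numbers of the same sign whose moduli sum to less than $1$. Thus $q<\rho(A)<1$. ∎

This completes the proof of the main theorem. The rest of the note is supplementary.

**Remark 1.** The step-size bound and the matrix are not displayed consistently in the text of [1] available to us. Our $A$ is the matrix used in [1, (16)], and (3) is the inequality derived just before [1, (21)]. No larger range is possible for this matrix: if $\alpha>0$ violates (3), then $\chi(1)\le0$, so $\rho(A)\ge1$.

**Remark 2.** The preparatory Theorem 1 of [1] was not used. Its part (ii), an $O(1/K)$ rate for the objective gap, follows from $\Delta_k\le q^kV_0/(4\alpha)$. For completeness, we condense the argument of [1] for its part (i), which is valid for all $\alpha>0$ and $k\ge1$. By (4), (5) and $\Delta_k\ge0$,

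$$\langle\nabla f(y),x^k-x^*\rangle\ge\tfrac\mu2\|y-x^*\|^2-\tfrac L2\|x^k-y\|^2 .$$

Using this with $y=x^k$ and $y=x^{k-1}$ gives $r_{k+1}^2\le r_k^2-m(r_k^2+r_{k-1}^2)+\|d^{k+1}\|^2+h\|d^k\|^2$. Since $\|d^{j+1}\|^2\le2h^2(r_j^2+r_{j-1}^2)$, we obtain part (i):

$$r_{k+1}^2\le(1-b)r_k^2+(e-b)r_{k-1}^2+e\,r_{k-2}^2 .$$

If the factor is not tied to $A$, one more square determines exactly which step sizes guarantee convergence.

**Theorem 3.** *(i) Suppose that $0<\alpha<1/L$. Let $\sigma=1-m(1-h)$ and*

$$U_k=4\alpha\Delta_k+(1-h)\|d^k\|^2+2\alpha^2\|g^{k-1}\|^2 .$$

*Then $U_{k+1}\le\sigma U_k$ for all $k\ge0$. Hence $2m\,r_k^2\le4\alpha\Delta_k\le\sigma^kU_0$.*

*(ii) If $\alpha\ge1/L$, then for $f(x)=\frac L2\|x\|^2$, $x^{-1}=0$ and any $x^0\ne0$, the iterates do not converge to $x^*=0$.*

*Proof.* (i) Square the identity $d^{k+1}+\alpha g^k=-\alpha g^{k-1}$, multiply by $2h$, and add $1-h$ times (8):

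$$(1+h)\|d^{k+1}\|^2+4\alpha\langle g^k,d^{k+1}\rangle+(4-2h)\alpha^2\|g^k\|^2\le h^2(1-h)\|d^k\|^2+2h\alpha^2\|g^{k-1}\|^2 .$$

Keep $2\alpha^2\|g^k\|^2$ on the left. Apply (9) to the inner product and to the remaining $2(1-h)\alpha^2\|g^k\|^2$. This gives

$$U_{k+1}\le\sigma\cdot4\alpha\Delta_k+h^2\cdot(1-h)\|d^k\|^2+h\cdot2\alpha^2\|g^{k-1}\|^2\le\sigma U_k,$$

because $h^2\le h\le\sigma$.

(ii) Here $x^k=u_kx^0$, where $u_{-1}=0$, $u_0=1$ and $u_{k+1}=(1-h)u_k-hu_{k-1}$. By induction, $u_k^2-u_{k+1}u_{k-1}=h^k\ge1$, so $u_k$ does not tend to $0$. ∎

## 3 Analysis of the decentralized extended gradient method

### 3.1 Decentralized extended gradient method

Let $f_1,\dots,f_n$ be $L$-smooth and $\mu$-strongly convex, and let $x^*$ minimize their sum. For $X\in\mathbb R^{n\times p}$ with rows $x_i^\top$, put $F(X)=\sum_if_i(x_i)$. We use the Frobenius inner product and norm. Given a symmetric doubly stochastic matrix $W$, the decentralized method of [1] is

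$$X^{k+1}=WX^k-\alpha\big(\nabla F(X^k)+\nabla F(X^{k-1})\big). \tag{10}$$

The conclusion of [1, Lemma 3] is that every row of $X^k$ tends to $x^*$. This cannot hold in general for any fixed $\alpha>0$. Passing to the limit in (10) would give $\nabla f_i(x^*)=0$ for every $i$, which fails whenever the $f_i$ have different minimizers. As for ordinary decentralized gradient descent [6], the relevant objective is a penalized one, here

$$\Phi(X)=F(X)+\frac1{4\alpha}\langle X,(I-W)X\rangle .$$

### 3.2 Convergence result

**Corollary 1.** *Let $w$ be the smallest eigenvalue of $W$. Suppose that $\alpha>0$ and $2h+2h^2\le w$, so that in particular $W$ is positive definite. Then the iterates (10) satisfy $\|X^k-X_\alpha\|^2=O(q^k)$, where $X_\alpha$ minimizes $\Phi$ and $q=\max\{1-2\alpha\mu,\frac12\}$.*

*Proof.* Since $0\preceq I-W\preceq(1-w)I$, the function $\Phi$ is $\mu$-strongly convex and $\big(L+\frac{1-w}{2\alpha}\big)$-smooth. With $D^k=X^k-X^{k-1}$, the update reads

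$$D^{k+1}+2\alpha\nabla\Phi(X^k)=\alpha\big(\nabla F(X^k)-\nabla F(X^{k-1})\big).$$

The right side has norm at most $h\|D^k\|$. Square, and apply (4) and (6) to $\Phi$. Writing $\delta_k=\Phi(X^k)-\Phi(X_\alpha)$, we get

$$4\alpha\delta_{k+1}+(w-2h)\|D^{k+1}\|^2\le(1-2m)\,4\alpha\delta_k+h^2\|D^k\|^2\le q\big(4\alpha\delta_k+(w-2h)\|D^k\|^2\big).$$

The claim follows from $w-2h>0$ and $\delta_k\ge\frac\mu2\|X^k-X_\alpha\|^2$. ∎

## 4 Conclusions

The linear convergence theorem of [1] follows from one squared identity and two textbook inequalities, on its full step-size range and with a smaller factor. A second square shows that convergence for all $L$-smooth, $\mu$-strongly convex functions holds exactly when $0<\alpha<1/L$. We do not claim that the factors $q$ and $\sigma$, or the step-size condition in Corollary 1, are optimal.
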